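\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{On the phase transition in spline regression of growing order}
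\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We observe $Y=\theta_0+\eps$ in $\R^n$ with standard Gaussian noise. The signal belongs to the class $\Theta(d,d_0,k)$ of free-knot splines with degree $d$, smoothness $d_0$ and at most $k$ pieces. Shen, Han and Han found the minimax risk up to unspecified factors depending on $d$, and discovered a phase transition at $k_0=\lfloor (d+1)/(d-d_0)\rfloor+1$. We determine the risk up to \emph{universal} constants. For all $d$, $d_0$ and $2\le k\le n/(d+1)$,
\[
\inf_{\widetilde\theta}\sup_{\theta\in\Theta(d,d_0,k)}\E_\theta\|\widetilde\theta-\theta\|^2\asymp
\begin{cases}
d+k\log\big(e+k^{-1}\log n\big), & k\le k_0,\\
k(d-d_0)+(k/k_0)\log(en/k), & k\ge k_0+1.
\end{cases}
\]
Above the boundary, a logarithm is therefore paid only once for every $k_0$ knots, and the transition survives if and only if $d=o(\log n)$. Least squares attains this rate, and a penalized version adapts to $d$, $d_0$ and $k$ simultaneously. We also determine the minimax risk of $d$-monotone splines up to universal constants. The proofs rest on a weighted Bernstein inequality for functions whose derivatives have few sign changes.
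\end{abstract}

\section{Introduction}

\subsection{Overview}

Suppose that we observe
\begin{equation}\label{eq:model}
Y_i=(\theta_0)_i+\eps_i,\qquad i=1,\dots,n,
\end{equation}
with independent $N(0,\sigma^2)$ errors. For $\Theta\subset\R^n$, write
\[
\cR(\Theta)\equiv\inf_{\widetilde\theta}\sup_{\theta\in\Theta}\E_\theta\|\widetilde\theta-\theta\|^2
\]
for the minimax risk. We are interested in the class $\Theta(d,d_0,k)$ of equispaced samples of splines that have degree $d$, at most $k$ pieces, and continuous derivatives up to order $d_0\in\{-1,\dots,d-1\}$. The knots are unknown. Section \ref{sec:main} gives the exact definition.

Shen, Han and Han \cite{SHH} proved that, for $n$ above a threshold depending on $d$,
\begin{equation}\label{eq:SHH}
\cR\big(\Theta(d,d_0,k)\big)\asymp_d
\begin{cases}
\sigma^2k\log\log(16n/k), & 2\le k\le k_0,\\
\sigma^2k\log(en/k), & k\ge k_0+1,
\end{cases}
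\qquad k_0\equiv\Big\lfloor\frac{d+1}{d-d_0}\Big\rfloor+1 .
\end{equation}
The case $d=0$ is due to Gao, Han and Zhang \cite{GHZ}. Related work at a fixed degree covers the risk of trend filtering \cite{GLCS} and the detection and localization of change points \cite{VFLR,YCX}.

The constants in \eqref{eq:SHH} depend on $d$ in an unspecified way, and this hides much of the answer. Since $k_0\le d+2$, the factor $k$ in the first line can be absorbed into the constants, so that line does not determine how the risk depends on $k$. The second line is the same for discontinuous piecewise polynomials and for the smoothest splines, so it does not measure the gain from smoothness. Neither line applies when the degree grows with $n$. The only upper bound with universal constants that we know of comes from a union bound over the knots, as in \cite{BM}. It has order
\begin{equation}\label{eq:union}
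\sigma^2\big\{d+k(d-d_0)+k\log(en/k)\big\}.
\end{equation}

Our first main result gives the joint dependence on all four parameters. Define
\begin{equation}\label{eq:psi}
\psi_n(d,d_0,k)\equiv
\begin{cases}
d+k\log\Big(e+\dfrac{\log n}{k}\Big), & 2\le k\le k_0,\\[3mm]
k(d-d_0)+\dfrac{k}{k_0}\log\dfrac{en}{k}, & k\ge k_0+1.
\end{cases}
\end{equation}
We prove that, whenever $2\le k\le n/(d+1)$,
\begin{equation}\label{eq:rate}
\cR\big(\Theta(d,d_0,k)\big)\asymp\sigma^2\psi_n(d,d_0,k)\qquad\text{with universal constants.}
\end{equation}
For fixed $d$ this is \eqref{eq:SHH}. In general it shows that $k_0$ has a second role: \emph{above the boundary, the factor $\log(en/k)$ is paid only once for every $k_0$ knots}. It also shows that \emph{the phase transition is present exactly when $d=o(\log n)$}. Once $d\gtrsim\log n$, unknown knots cost only a constant factor more than known ones. The rate is attained by the least squares estimator (LSE)
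\begin{equation}\label{eq:lse}
\widehat\theta(\Theta,Y)\in\operatorname*{arg\,min}_{\theta\in\Theta}\|Y-\theta\|^2 .
\end{equation}

Our second main result concerns the subclass $\Theta^*(d,k)$ of $\Theta(d,d-1,k)$ in which the $d$-th derivative is non-decreasing. For fixed $d$, \cite{SHH} proved an upper bound of order $k\log\log(16n/k)$, and left the matching lower bound open for $d\ge3$. We show that
\begin{equation}\label{eq:rate*}
\cR\big(\Theta^*(d,k)\big)\asymp\sigma^2\psi^*_n(d,k),\qquad
\psi_n^*(d,k)\equiv d+k\log\Big(e+\frac{\log(en/k)}{k\wedge(d+1)}\Big),
\end{equation}
again with universal constants.

The difficulty lies in the upper bounds. Any argument that treats the polynomial pieces separately pays $k(d+1)$, which can be far larger than $\psi_n$. We use instead the fact that many derivatives of a spline have few sign changes. The principle that few sign changes of high derivatives force regularity is classical; see P\'olya and Wiener \cite{PW} and Schaeffer \cite{Sch}. We prove a quantitative form of it, a weighted Bernstein inequality whose constants do not depend on the order. Applied in the variable $x$, it gives the second line of \eqref{eq:psi}. Applied in both $x$ and $\log x$, it gives the first.

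Sections \ref{sec:main} and \ref{sec:shape} state the results without and with the shape constraint. Section \ref{sec:bern} presents the Bernstein inequality. The upper bounds are proved in Sections \ref{sec:proof} and \ref{sec:proof*}. The Appendix contains the lower bounds and the proofs for Section \ref{sec:bern}.

\subsection{Notation}

The letters $C,c$ denote positive universal constants that may change from line to line. The relations $\lesssim,\gtrsim,\asymp$ hide only such constants, while $\asymp_d$ allows dependence on $d$. For integers $a,b$, let $[a;b]\equiv\{a,\dots,b\}$ and $(a;b]\equiv\{a+1,\dots,b\}$. We write $\vee,\wedge$ for maximum and minimum, $(x)_+\equiv x\vee0$, and $(x)_+^0\equiv\mathbf 1_{x>0}$. The symbol $|\cdot|$ denotes the size of a finite set or the length of a real interval. Throughout,
\[
D\equiv d+1,\qquad r\equiv d-d_0\in[1;D],\qquad\text{so that}\qquad D/r<k_0\le 2D/r .
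\]

For a continuous function $g$ on an interval $I$, the number of sign changes $S(g;I)$ is the supremum of those $s\ge 0$ for which there are $x_0<\dots<x_s$ in $I$ with $g(x_{j-1})g(x_j)<0$ for all $j\in[1;s]$. We omit $I$ when it is the whole domain. By the mean value theorem, $S(g;I)\le S(g';I)+1$ for $g\in C^1(I)$.

For bounded $K\subset\R^n$ and a standard Gaussian vector $\eps$, put
\[
W(K)\equiv\sup_{\theta\in K}|\eps\cdot\theta|,\qquad w(K)\equiv\E W(K)^2 .
\]
Following \cite{SHH}, we call $w(K)$ the complexity width. We often use that $y\mapsto y\log(e+L/y)$ is increasing for $L\ge0$, and that $\log(e+x+y)\le\log(e+x)+y$ for $x,y\ge0$.

\section{Spline regression of growing order}\label{sec:main}

It is convenient to place the design points at $1,\dots,n$. For a finite set $T\subset\R$, let $\cF(T)$ be the linear space of functions
\begin{equation}\label{eq:trunc}
f(x)=P(x)+\sum_{t\in T}\sum_{l=0}^{r-1}c_{t,l}(x-t)_+^{d-l},\qquad x\in\R,
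\end{equation}
where $P$ is a polynomial of degree at most $d$. These are the left-continuous piecewise polynomials of degree at most $d$ with knots in $T$ whose derivatives of orders $0,\dots,d_0$ are continuous. Call $T\subset[1;n-1]$ \emph{admissible} if distinct points of $T\cup\{0,n\}$ are at least $D$ apart. The class studied in \cite{SHH} is
\[
\Theta(d,d_0,k)\equiv\big\{(f(1),\dots,f(n)):\ f\in\cF(T),\ T\text{ admissible},\ |T|\le k-1\big\}.
\]
It stops growing at $k=\lfloor n/D\rfloor$, and for $k=1$ it is a linear space. We therefore assume from now on that
\begin{equation}\label{eq:range}
d\ge0,\qquad d_0\in[-1;d-1],\qquad 2\le k\le n/(d+1).
\end{equation}

\begin{theorem}\label{thm:main}
There is a universal constant $C$ with the following property. Under \eqref{eq:range}, for every $\theta_0\in\R^n$ and $\delta\in(0,1]$, the LSE $\widehat\theta\equiv\widehat\theta(\Theta(d,d_0,k),Y)$ satisfies
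\[
\E_{\theta_0}\|\widehat\theta-\theta_0\|^2\le(1+\delta)\inf_{\theta\in\Theta(d,d_0,k)}\|\theta-\theta_0\|^2+\frac{C}{\delta}\,\sigma^2\psi_n(d,d_0,k).
\]
\end{theorem}

The remainder has the right order throughout the range \eqref{eq:range}.

\begin{proposition}\label{prop:lower}
There is a universal constant $c>0$ such that, under \eqref{eq:range},
\[
\cR\big(\Theta(d,d_0,k)\big)\ge c\,\sigma^2\psi_n(d,d_0,k).
\]
\end{proposition}

Because the constants are universal, the degree and the smoothness can be selected from the data together with the number of pieces. Write $\nu=(d,d_0,k)$ for a triple satisfying \eqref{eq:range}. Let $\widehat\nu$ minimize
\[
\|Y-\widehat\theta(\Theta(\nu),Y)\|^2+\tau\sigma^2\psi_n(\nu)
\]
over all such triples, and put $\widehat\theta_{\rm adapt}\equiv\widehat\theta(\Theta(\widehat\nu),Y)$.

\begin{corollary}\label{cor:adapt}
There are universal constants $\tau$ and $C$ such that, for all $n\ge2$ and $\theta_0\in\R^n$,
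\[
\E_{\theta_0}\|\widehat\theta_{\rm adapt}-\theta_0\|^2\le\min_\nu\Big\{2\inf_{\theta\in\Theta(\nu)}\|\theta-\theta_0\|^2+C\sigma^2\psi_n(\nu)\Big\}.
\]
\end{corollary}

Theorem \ref{thm:main} and Corollary \ref{cor:adapt} are proved in Section \ref{sec:proof}, and Proposition \ref{prop:lower} in Appendix \ref{app:lower}.

\begin{remark}[The size of the transition]
Suppose that $(k_0+1)D\le n$. Since $k_0r\asymp D$ and $k_0\le2D$,
\[
\psi_n(d,d_0,k_0+1)\asymp D\Big(1+\frac{\log n}{D}\Big),\qquad
D\le\psi_n(d,d_0,k_0)\lesssim D\log\Big(e+\frac{\log n}{D}\Big).
\]
Along any sequence of parameters, the ratio of the minimax risks at $k_0+1$ and at $k_0$ therefore tends to infinity if and only if $D/\log n\to0$. This criterion does not involve $d_0$.
\end{remark}

\begin{remark}[The price of free knots]
With $k-1$ known admissible knots, the minimax risk is $\sigma^2\{D+(k-1)r\}$. For $k>k_0$, \eqref{eq:rate} says that not knowing the knots multiplies this risk by a factor of order $1+D^{-1}\log(en/k)$.
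\end{remark}

\begin{remark}[Comparison with earlier bounds]
Neither line of \eqref{eq:SHH} holds uniformly in $d$. Take $d_0=d-1$ and $d\asymp\log n$. For $k=k_0$ the risk has order $\sigma^2k$, rather than $\sigma^2k\log\log n$. For $k_0<k\le\sqrt n$ it still has order $\sigma^2k$, whereas \eqref{eq:union} and the second line of \eqref{eq:SHH} have order $\sigma^2k\log n$. At the other extreme $d_0=-1$, our result shows that \eqref{eq:union} has the right order for all $k\ge3$.
\end{remark}

The factor $k/k_0$ has a simple explanation. A non-zero spline of compact support needs knots of total multiplicity at least $D+1$, hence at least $k_0$ knots. With $k-1$ knots one can place about $k/k_0$ such bumps, and locating each of them costs a logarithm. Theorem \ref{thm:main} says that no other arrangement of the knots costs more in order, apart from a constant for each linear parameter.

\section{Splines of growing order with shape constraint}\label{sec:shape}

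Let $d_0=d-1$, so that $r=1$. The class $\Theta^*(d,k)$ of $d$-monotone splines consists of the members of $\Theta(d,d-1,k)$ generated by functions \eqref{eq:trunc} with $c_{t,0}\ge0$ for all $t\in T$. For $d=0$ these are non-decreasing step functions, and for $d=1$ they are convex piecewise linear functions. The class is a finite union of polyhedral cones, so the LSE exists.

\begin{theorem}\label{thm:shape}
There are universal constants $C,c>0$ with the following property. Let $d\ge0$ and $2\le k\le n/(d+1)$. For every $\theta_0\in\R^n$ and $\delta\in(0,1]$, the LSE $\widehat\theta^*\equiv\widehat\theta(\Theta^*(d,k),Y)$ satisfies
\[
\E_{\theta_0}\|\widehat\theta^*-\theta_0\|^2\le(1+\delta)\inf_{\theta\in\Theta^*(d,k)}\|\theta-\theta_0\|^2+\frac C\delta\,\sigma^2\psi_n^*(d,k).
\]
Moreover, $\cR(\Theta^*(d,k))\ge c\,\sigma^2\psi_n^*(d,k)$.
\end{theorem}

The upper bound is proved in Section \ref{sec:proof*} and the lower bound in Appendix \ref{app:lower}.

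\begin{remark}
For fixed $d$ we have $\psi_n^*(d,k)\asymp_dk\log\log(16n/k)$. The lower bound of this order was proved for $d=0$ in \cite{GHZ} and for $d=1$ in \cite{SHH}. Remark 3.5(ii) of \cite{SHH} announces the case $d=2$ and leaves higher degrees open. Theorem \ref{thm:shape} covers all degrees. The general definition of $\Theta^*(d,k)$ in \cite{SHH} does not require the knots to be $D$ apart. This does not affect the theorem, because our upper bounds never use the spacing and our lower bounds respect it.
\end{remark}

\begin{remark}
For $k\le d+2$, the rates with and without the shape constraint agree. For $k>d+2$ they are $k\log(e+y)$ and $k(1+y)$ respectively, where $y=D^{-1}\log(en/k)$. In this range, the constraint improves the order of the risk exactly when $y\to\infty$.
\end{remark}

\section{A weighted Bernstein inequality}\label{sec:bern}

The next theorem assigns to a function $g$ a local length scale $\rho$. Part (i) says that $g$ varies slowly on this scale. Parts (ii) and (iii) bound $\int1/\rho$, which is roughly the number of cells needed to resolve $g$. We fix $C_0\equiv25600$.

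\begin{theorem}\label{thm:bern}
Let $I$ be a compact interval with interior $I^\circ$, and let $N\ge J\ge4$ be integers. Suppose that $g\in C^J(I)$ and $S(g^{(j)};I)\le N$ for all $j\in[0;J]$. Then there are a $1$-Lipschitz function $\rho$ on $I$ with $0\le\rho(x)\le\dist(x,\partial I)$, a closed set $\Omega\subset I$, and a multiset $Z\subset I$ with $|Z|\le3N$, such that the following hold.
\begin{itemize}
\item[(i)] For every $h>0$,
\[
\int_{\{\rho\ge C_0h\}}\rho^2(g')^2\lesssim h\sum_{y\in h\Z\cap I^\circ}g(y)^2 .
\qquad\text{In particular,}\quad \int_I\rho^2(g')^2\lesssim\int_Ig^2 .
\]
\item[(ii)] We have $\int_{I\setminus\Omega}\rho^{-1}\lesssim N$. For each $x\in\Omega$, at least $J/4$ points of $Z$ lie within distance $2\rho(x)$ of $x$.
\item[(iii)] We have
\[
\int_I\frac{\dd x}{\rho(x)\vee1}\lesssim N+\frac NJ\log\Big(e+\frac{|I|}{N}\Big).
\]
\end{itemize}
\end{theorem}

To turn this into a width bound, let $\cK_n(M)$ be the set of vectors $(g(1),\dots,g(n))$ of norm at most one, where $g\in C^1([0,n])$ admits a $1$-Lipschitz function $\rho\ge0$ on $[0,n]$ with
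\begin{equation}\label{eq:K}
\int_{\{\rho\ge C_0\}}\rho^2(g')^2\le1,\qquad\int_0^n\frac{\dd x}{\rho(x)\vee1}\le M .
\end{equation}
The function $\rho$ may depend on $g$.

\begin{lemma}\label{lem:tree}
For all $n\ge1$ and $M\ge1$, we have $w(\cK_n(M))\lesssim M$.
\end{lemma}

Let $\cG_n(J,N)$ be the set of vectors $(g(1),\dots,g(n))$ of norm at most one, where $g$ satisfies the hypotheses of Theorem \ref{thm:bern} on $[0,n]$. Part (i) with $h=1$, part (iii) and Lemma \ref{lem:tree} give the following bound.

\begin{corollary}\label{cor:G}
For $N\ge J\ge4$, we have $w(\cG_n(J,N))\lesssim N+(N/J)\log(e+n/N)$.
\end{corollary}

The proof of Theorem \ref{thm:bern} starts from a pointwise bound that we also need on its own. Let $q\ge1$. Call a function \emph{$q$-tame} on a compact interval $I$ if it is the pointwise limit on $I$ of functions $g\in C^q(I)$ with $S(g^{(q)};I)<q$.

\begin{lemma}\label{lem:sup}
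Let $f$ be $q$-tame on $[x-\ell,x+\ell]$. Suppose that every closed subinterval of length $\ell/(2q)$ contains a point where $|f|\le A$. Then $|f(x)|\le6^qA$.
\end{lemma}

Theorem \ref{thm:bern} and the two lemmas are proved in Appendix \ref{app:bern}.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

All our classes are cones, so we take $\sigma=1$ in the rest of the paper.

\subsection{Proof outline}

We must bound the width of the normalized differences between a fixed spline and an arbitrary one. After smoothing, the first $D+3$ derivatives of such a difference $g$ have $O(D+kr)$ sign changes each. For $k>k_0$, Corollary \ref{cor:G} then gives the result.

For $k\le k_0$ the same argument gives $D+\log n$, which is too large. In this case we find one knot $z$ of the fixed spline such that $g$ is bounded away from the three points $0,z,n$. Take one of these points as the origin and put $\phi(u)\equiv e^{u/2}g(e^u)$. This substitution preserves the $L_2$ norm; it is the one behind the Darling--Erd\H{o}s theorem \cite{DE}. The function $\phi$ lives on an interval of length $\log n$, and its derivatives up to an order of about $D/k$ have $O(D)$ sign changes each. Theorem \ref{thm:bern} thus resolves $\phi$ down to unit scale with $O(D+k\log(e+k^{-1}\log n))$ cells. Finer scales are resolved by applying Theorem \ref{thm:bern} to $g$ itself. The pointwise bound on $g$ is exponential in $D$, but it enters only through its logarithm.

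\subsection{Reduction to complexity width}

For $\Theta\subset\R^n$ and $\bar\theta\in\R^n$, let
\[
\cV(\Theta,\bar\theta)\equiv\big\{(\theta-\bar\theta)/\|\theta-\bar\theta\|:\ \theta\in\Theta\setminus\{\bar\theta\}\big\}.
\]
The following reduction is standard.

\begin{proposition}\label{prop:reduction}
Let $\Theta$ be closed, $\bar\theta\in\Theta$ and $\delta\in(0,1]$. Then $\widehat\theta\equiv\widehat\theta(\Theta,Y)$ satisfies
\[
\E_{\theta_0}\|\widehat\theta-\theta_0\|^2\le(1+\delta)\|\bar\theta-\theta_0\|^2+8\delta^{-1}w\big(\cV(\Theta,\bar\theta)\big).
\]
\end{proposition}

\begin{proof}
Put $A\equiv\|\widehat\theta-\theta_0\|$, $B\equiv\|\bar\theta-\theta_0\|$ and $W\equiv W(\cV(\Theta,\bar\theta))$. By the definition of the LSE, $A^2-B^2\le2\eps\cdot(\widehat\theta-\bar\theta)\le2W(A+B)$. Hence $A\le B+2W$, and $A^2\le(1+\delta)B^2+4(1+\delta^{-1})W^2$.
\end{proof}

Theorem \ref{thm:main} is therefore a consequence of the next result.

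\begin{proposition}\label{prop:width}
Under \eqref{eq:range}, every $\bar\theta\in\Theta\equiv\Theta(d,d_0,k)$ satisfies $w(\cV(\Theta,\bar\theta))\lesssim\psi_n(d,d_0,k)$.
\end{proposition}

\subsection{Groundwork}

Let $\kappa_h$ be the probability density proportional to $(x(h-x))_+^{5D}$. It is supported on $[0,h]$. For $f\in\cF(T)$ put $f_h\equiv f*\kappa_h$. Since $f$ is left-continuous, $f_h\to f$ pointwise as $h\downarrow0$. For $z\in\R$, define the operator
\[
(\cL_zg)(x)\equiv(x-z)g'(x)+\tfrac12g(x).
\]

\begin{lemma}\label{lem:count}
Let $f\in\cF(T)$, and let $h$ be smaller than every gap in $T$. Then $f_h\in C^{5D}(\R)$. For all $j\in[0;4D]$, $i\in[0;D+j]$ and $z\in\R$,
\[
S(f_h^{(i)})\vee S(\cL_z^jf_h)\le D+2|T|(r+j).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:trunc},
\begin{equation}\label{eq:fD}
f_h^{(D)}(x)=\sum_{t\in T}\sum_{l=0}^{r-1}(d-l)!\,c_{t,l}\,\kappa_h^{(l)}(x-t).
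\end{equation}
This function belongs to $C^{4D}(\R)$ and vanishes outside the disjoint intervals $[t,t+h]$, $t\in T$. On each of them it is a polynomial of degree at most $10D$ that vanishes to order at least $5D-r+1$ at both ends.

Apply $j$ times either the derivative or the operator $\cL_z+D$. Neither raises the degree, and each application lowers the order of vanishing by at most one. On each interval, the result is therefore zero or has at most $2(r-1+j)$ interior zeros. On $\R$ it has at most $2|T|(r+j)$ sign changes. The two functions obtained in this way are $f_h^{(D+j)}$ and $(\cL_z+D)^jf_h^{(D)}=(\cL_z^jf_h)^{(D)}$. This proves the claim for the derivatives of order at least $D$. The other cases follow by using $S(g)\le S(g')+1$ at most $D$ times.
\end{proof}

The exact value of $k_0$ enters through the next lemma.

\begin{lemma}\label{lem:tame}
Let $f\in\cF(T)$, and let $I$ be a compact interval with $r|T\cap I|\le D$. Then $f$ is $D$-tame on $I$.
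\end{lemma}

\begin{proof}
Knots outside $I$ contribute polynomials on $I$, so we may assume $T\subset I$. Let $e_h\equiv(\cdot)_+^d*\kappa_h$. For $l\in[0;r-1]$ and all $x$,
\[
h^{-l}\sum_{i=0}^l(-1)^i\binom li e_h(x-t-ih)\longrightarrow\frac{d!}{(d-l)!}(x-t)_+^{d-l}\qquad(h\downarrow0).
\]
Indeed, both sides vanish for $x\le t$. For $x>t$ and small $h$, the left side is a local average of an $l$-th difference quotient of the polynomial $(x-t)^d$.

Thus $f$ is a pointwise limit of $C^D$ functions whose $D$-th derivatives are linear combinations of the functions $\kappa_h(\cdot-t-ih)$, with $t\in T$ and $i\in[0;r-1]$. For small $h$, these are at most $D$ non-negative functions with non-overlapping supports. Any linear combination of them has fewer than $D$ sign changes.
\end{proof}

\subsection{Key estimates}

Let $m\ge1$ be an integer and put $N\equiv40(D+m)$. Let $\cH_n(D,m)$ be the set of vectors $(g(1),\dots,g(n))$ of norm at most one, where $g\in C^{4D}([0,n])$ satisfies
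\begin{itemize}
\item[(H1)] $S(g^{(j)})\le N$ for $j\in[0;D+3]$;
\item[(H2)] $S(\cL_0^jg)\le N$ for $j\in[0;4\lceil D/m\rceil]$;
\item[(H3)] $S(g')\le20D$, and $\sqrt x\,|g(x)|\le30^D$ for $9D\le x\le n$.
\end{itemize}

\begin{proposition}\label{prop:H}
For all integers $n,D,m\ge1$,
\[
w\big(\cH_n(D,m)\big)\lesssim M\equiv D+m\log\Big(e+\frac{\log n}{m\wedge D}\Big).
\]
\end{proposition}

\begin{proof}
Put $L\equiv\log n$ and $\lambda\equiv C_1\{D+\log(e+L)\}$, where $C_1$ is a large universal constant. We have $\log(e+L)\le(m\wedge D)\log(e+L/(m\wedge D))$ and $(1+m/D)(m\wedge D)\le2m$. Hence
\begin{equation}\label{eq:budget}
N+\frac ND\lambda+m\log\Big(e+\frac Lm\Big)\lesssim M .
\end{equation}

\medskip\noindent\textbf{(Step 1: change of variable).}
By (H1), Corollary \ref{cor:G} and \eqref{eq:budget}, the restriction of $\cH_n(D,m)$ to an initial segment of at most $e^{2\lambda+1}$ coordinates has width $O(M)$. We may therefore assume $L>2\lambda+1$, and consider only the coordinates with $\log i>2\lambda$.

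Divide $U\equiv[2\lambda,L]$ into cells $U_a\equiv(u_{a-1},u_a]$, $a\in[1;p]$, of a common length $\eta\in[e^{-\lambda}/2,e^{-\lambda}]$. This grid does not depend on $g$. The sum of $1/i$ over the integers in an interval $(x,y]$ differs from $\log(y/x)$ by at most $1/x$. Therefore
\begin{equation}\label{eq:cell}
\eta/2\le\sum_{i:\,\log i\in U_a}1/i\le2\eta .
\end{equation}
Let $\phi(u)\equiv e^{u/2}g(e^u)$ on $U$. Then $g(i)=\phi(\log i)/\sqrt i$, and
\begin{equation}\label{eq:phi}
\phi^{(j)}(u)=e^{u/2}(\cL_0^jg)(e^u),\qquad\phi'(u)=\tfrac12\phi(u)+e^{3u/2}g'(e^u).
\end{equation}
By (H3), $|\phi|\le30^D$ on $U$ and $g$ has at most $20D+1$ monotone pieces. So, for $e^{2\lambda}\le x\le y\le(ex)\wedge n$,
\[
\int_x^y\sqrt t\,|g'(t)|\dd t\le\sqrt{ex}\cdot2(20D+1)\,30^Dx^{-1/2}\lesssim D\,30^D .
\]
Summing over a cover of $U$ by intervals of length at most one, and taking $C_1$ large enough, we get
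\begin{equation}\label{eq:TV}
\int_U|\phi'|\le CD\,30^DL\le e^{\lambda/4}\le\eta^{-1/4}.
\end{equation}
Next, $\sup_{U_a}|\phi|\le\min_{\log i\in U_a}|\phi(\log i)|+\int_{U_a}|\phi'|$. With \eqref{eq:cell} and \eqref{eq:TV}, this gives
\begin{equation}\label{eq:norm}
\int_U\phi^2\le\eta\sum_{a=1}^p\sup_{U_a}\phi^2\le4\sum_{i=1}^ng(i)^2+2\eta^{1/2}\le6 .
\end{equation}

\medskip\noindent\textbf{(Step 2: discretization).}
For $u\in U_a$ let $\zeta_a(u)\equiv\sum_{u_{a-1}<\log i\le u}\eps_i/\sqrt i$. Writing $\phi(\log i)=\phi(u_a)-\int_{\log i}^{u_a}\phi'$ for $\log i\in U_a$, we obtain
\begin{equation}\label{eq:abel}
\sum_{e^{2\lambda}<i\le n}\eps_ig(i)=\sum_{a=1}^p\zeta_a(u_a)\phi(u_a)-\sum_{a=1}^p\int_{U_a}\phi'\zeta_a .
\end{equation}
By \eqref{eq:cell}, the variable $X_a\equiv\sup_{U_a}|\zeta_a|/\sqrt{2\eta}$ is a $1$-Lipschitz function of $\eps$, and $\E X_a^2\le4$ by Doob's inequality. By \eqref{eq:TV}, the last sum in \eqref{eq:abel} is at most $\sqrt2\,\eta^{1/4}\max_aX_a$ in absolute value, for every $g$. By Lemma \ref{lem:max}, this bound has second moment $O(\eta^{1/2}\log(2p))=O(e^{-\lambda/2}\lambda)=O(1)$.

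The first sum on the right of \eqref{eq:abel} equals $\sum_a\xi_aG(a)$, where
\[
\xi_a\equiv\zeta_a(u_a)/\sqrt\eta,\qquad G(s)\equiv\sqrt\eta\,\phi(2\lambda+\eta s),\quad s\in[0,p].
\]
The $\xi_a$ are independent centered Gaussians with variances at most $2$. By Jensen's inequality, raising all the variances to $2$ can only increase the second moment of the supremum over $g$. By Lemma \ref{lem:tree}, it now suffices to show that $c\,(G(1),\dots,G(p))\in\cK_p(CM)$. The norm is controlled by \eqref{eq:norm}. After rescaling \eqref{eq:K}, it remains to find a $1$-Lipschitz function $\bar\rho\ge0$ on $U$ with
\begin{equation}\label{eq:goal}
\int_{\{\bar\rho\ge\eta\}}\bar\rho^2(\phi')^2\lesssim1,\qquad\int_U\frac{\dd u}{\bar\rho(u)\vee\eta}\lesssim M .
\end{equation}

\medskip\noindent\textbf{(Step 3: two length scales).}
By (H2) and \eqref{eq:phi}, Theorem \ref{thm:bern} applies to $\phi$ on $U$ with $J=4\lceil D/m\rceil$. Call the resulting function $\rho_1$. Here $N/J\le20m$, so \eqref{eq:norm} and \eqref{eq:budget} give
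\begin{equation}\label{eq:rho1}
\int_U\rho_1^2(\phi')^2\lesssim1,\qquad\int_U\frac{\dd u}{\rho_1(u)\vee1}\lesssim N+m\log\Big(e+\frac Lm\Big)\lesssim M .
\end{equation}
By (H1), Theorem \ref{thm:bern} also applies to $g$ on $[0,n]$ with $J=D+3$. Let $\rho,\Omega,Z$ be the resulting objects, and put
\[
\rho_2(u)\equiv\frac{\rho(e^u)}{2e^u},\qquad\bar\rho\equiv\rho_1\vee\rho_2\qquad\text{on }U.
\]
Since $\rho$ is $1$-Lipschitz and $\rho(x)\le x$, the function $\rho_2$ is $1$-Lipschitz and at most $1/2$. If $\rho_2(u)\ge\eta$, then $\rho(e^u)\ge2\eta e^{2\lambda}\ge e^\lambda\ge C_0$. So \eqref{eq:phi}, \eqref{eq:norm} and Theorem \ref{thm:bern}(i) with $h=1$ yield
\[
\int_{\{\rho_2\ge\eta\}}\rho_2^2(\phi')^2\le\int_U\phi^2+\int_{\{\rho\ge C_0\}}\rho^2(g')^2\lesssim1 .
\]
Together with \eqref{eq:rho1}, this proves the first inequality in \eqref{eq:goal}.

For the second, note that $\bar\rho\ge(\rho_1\vee1)/8$ on $\{\rho_2\ge1/8\}$. By \eqref{eq:rho1}, this set contributes $O(M)$. Substituting $x=e^u$, the rest of $U$ contributes at most
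\[
\int_{\{x:\,\rho(x)<x/4\}}\frac{2\dd x}{\rho(x)\vee2\eta x}.
\]
By Theorem \ref{thm:bern}(ii), the part of this integral outside $\Omega$ is $O(N)$. If $x\in\Omega$ and $\rho(x)<x/4$, then at least $D/4$ points $z\in Z$ satisfy $|x-z|\le2\rho(x)<x/2$. Each such point has $x/2<z<3x/2$. It follows that $|x-z|<z$ and $\rho(x)\vee2\eta x\ge(|x-z|\vee\eta z)/2$. The part inside $\Omega$ is therefore at most
\[
\frac4D\sum_{z\in Z,\,z>0}\int_{|x-z|<z}\frac{4\dd x}{|x-z|\vee\eta z}\le\frac{96N}{D}\Big(1+\log\frac1\eta\Big)\lesssim\frac ND\lambda\lesssim M .
\]
This proves \eqref{eq:goal}.
\end{proof}

We now return to splines. For integers $\alpha<\beta$ and $x\in(\alpha,\beta)$, let $\Delta(x)\equiv(x-\alpha)\wedge(\beta-x)$. Let $\cA(\alpha,\beta,m)$ be the set of vectors $(f(i))_{i\in(\alpha;\beta]}$ of norm at most one, where $f\in\cF(T)$ for some $T$ with $|T|\le2m$, and
\begin{itemize}
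\item[(A1)] $S(f_h')\le20D$ for all small $h$;
\item[(A2)] $f$ is $D$-tame on $[x-\Delta(x)/4,x+\Delta(x)/4]$ for every $x\in(\alpha,\beta)$.
\end{itemize}
In $W(\cA(\alpha,\beta,m))$, the noise vector is understood to be $(\eps_i)_{i\in(\alpha;\beta]}$.

\begin{proposition}\label{prop:A}
If $mr\le D+m$, then
\[
w\big(\cA(\alpha,\beta,m)\big)\lesssim D+m\log\Big(e+\frac{\log(\beta-\alpha)}{m\wedge D}\Big).
\]
\end{proposition}

\begin{proof}
By scaling, it suffices to consider $f$ with $\sum_{i\in(\alpha;\beta]}f(i)^2<1$. Suppose that $\Delta\equiv\Delta(x)\ge8D$. A closed subinterval of $[x-\Delta/4,x+\Delta/4]$ of length $\Delta/(8D)$ contains at least $\Delta/(16D)$ integers. At one of them, $|f|\le4\sqrt{D/\Delta}$. By (A2) and Lemma \ref{lem:sup}, $|f(x)|\le4\cdot6^D\sqrt{D/\Delta(x)}$. For $h\le1$, it follows that
\[
\sqrt{\Delta(x)}\,|f_h(x)|\le5\sqrt D\,6^D\le30^D\qquad\text{whenever }\Delta(x)\ge9D .
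\]

Let $\ell\equiv\lfloor(\beta-\alpha)/2\rfloor$, and take $h$ so small that (A1) and Lemma \ref{lem:count} apply and $\sum_{i\in(\alpha;\beta]}f_h(i)^2\le1$. Consider the functions $x\mapsto f_h(\alpha+x)$ and $x\mapsto f_h(\beta-x)$ on $[0,\ell]$. They satisfy (H3) by (A1) and the last display. They satisfy (H1) and (H2) by Lemma \ref{lem:count} with $z=\alpha$ and $z=\beta$, because $j\le4\lceil D/m\rceil$ implies
\[
D+4m(r+j)\le D+20(D+m)\le N .
\]
So both functions generate vectors in $\cH_\ell(D,m)$, unless $\ell=0$, in which case the vectors are empty. The sum $\sum_{i\in(\alpha;\beta]}\eps_if_h(i)$ differs from the sum of the two corresponding inner products only by the term $i=\beta$ and, if $\beta-\alpha$ is even, the term at the midpoint. Each of these terms is at most $|\eps_i|$ in absolute value. Let $h\downarrow0$ and apply Proposition \ref{prop:H}.
\end{proof}

\subsection{Main proof}

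\begin{proof}[Proof of Proposition \ref{prop:width}]
Let $m\equiv k-1$, and fix a knot set $\bar T$ for $\bar\theta$ with $|\bar T|\le m$. Every $v\in\cV(\Theta,\bar\theta)$ is a unit vector generated by some $f\in\cF(T)$, where $T=\bar T\cup T'$ and $|T'|\le m$. By Lemma \ref{lem:count}, for small $h$,
\begin{equation}\label{eq:signs}
S(f_h^{(j)})\le D+4m(r+3)\le D+16mr,\qquad j\in[0;D+3].
\end{equation}

\medskip\noindent\textbf{(Case 1: $k\ge k_0+1$).}
Here $mr>D$. By \eqref{eq:signs}, $v$ lies in the closure of $\cG_n(D+3,17mr)$. Since $r/D\le2/k_0$, Corollary \ref{cor:G} gives
\[
w\big(\cV(\Theta,\bar\theta)\big)\lesssim mr+\frac{mr}{D}\log\Big(e+\frac n{17mr}\Big)\lesssim kr+\frac k{k_0}\log\frac{en}k .
\]

\medskip\noindent\textbf{(Case 2: $k\le k_0$).}
Here $mr\le D$. We claim that there is $z\in\bar T\cup\{0\}$ such that
\begin{equation}\label{eq:z}
\text{every compact interval $I$ with $|T\cap I|>m$ satisfies }\dist(z,I)\le|I| .
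\end{equation}
If $|T|\le m$, take $z=0$. Otherwise let $t$ be the $(m+1)$-th smallest point of $T$, and let $z$ be a point of $\bar T$ nearest to $t$. An interval $I$ with $|T\cap I|>m$ contains $t$, because $|T|\le2m$. It also contains a point of $\bar T$, because $|T'|\le m$. Hence $\dist(z,I)\le|z-t|\le|I|$, which proves the claim.

Let $(\alpha,\beta)$ be $(0,z)$ or $(z,n)$, omitting the first if $z=0$. For $x\in(\alpha,\beta)$, the interval in (A2) has length $\Delta(x)/2$ and lies at distance at least $3\Delta(x)/4$ from $z$. By \eqref{eq:z} it contains at most $m$ points of $T$. So (A2) follows from Lemma \ref{lem:tame}, and (A1) follows from \eqref{eq:signs}. Consequently
\[
W\big(\cV(\Theta,\bar\theta)\big)\le\max_{z\in\bar T}W\big(\cA(0,z,m)\big)+\max_{z\in\bar T\cup\{0\}}W\big(\cA(z,n,m)\big),
\]
where an empty maximum is zero. The set $\bar T$ is fixed and $m\le D$. Proposition \ref{prop:A} and Lemma \ref{lem:max} therefore give
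\[
w\big(\cV(\Theta,\bar\theta)\big)\lesssim D+m\log\Big(e+\frac{\log n}m\Big)+\log(2k)\lesssim\psi_n(d,d_0,k).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:adapt}]
We follow the usual model selection argument of \cite{BM}. Let $X_\nu\equiv W(\cV(\Theta(\nu),\theta_0))$, and let $\bar\theta$ be a point of $\Theta(\nu)$ nearest to $\theta_0$. Every $\theta\in\Theta(\nu)$ has $\|\bar\theta-\theta_0\|\le\|\theta-\theta_0\|$ and $\|\theta-\bar\theta\|\le2\|\theta-\theta_0\|$. So $X_\nu\le2W(\cV(\Theta(\nu),\bar\theta))+|\xi|$ for a standard normal variable $\xi$. By Proposition \ref{prop:width}, $\E X_\nu^2\le C_2\psi_n(\nu)$ with $C_2$ universal.

Take $\tau\equiv4C_2+16$. We have $2X_\nu^2\le4(\E X_\nu)^2+4(X_\nu-\E X_\nu)_+^2$ and $2\psi_n(\nu)\ge d+k$. The concentration inequality \eqref{eq:conc} then gives
\[
\E\max_\nu\big(2X_\nu^2-\tau\psi_n(\nu)\big)_+\le\sum_\nu8e^{-2\psi_n(\nu)}\le8\sum_{d\ge0,\,k\ge2}(d+1)e^{-d-k}\le C .
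\]
Write $\widehat\theta$ for $\widehat\theta_{\rm adapt}$. For any $\nu$ and $\theta\in\Theta(\nu)$, the definition of $\widehat\nu$ implies
\[
\|\widehat\theta-\theta_0\|^2\le\|\theta-\theta_0\|^2+\tau\psi_n(\nu)-2\eps\cdot(\theta-\theta_0)+2\eps\cdot(\widehat\theta-\theta_0)-\tau\psi_n(\widehat\nu).
\]
Now use $2\eps\cdot(\widehat\theta-\theta_0)\le\frac12\|\widehat\theta-\theta_0\|^2+2X_{\widehat\nu}^2$, rearrange, and take expectations.
\end{proof}

\section{Proof of Theorem \ref{thm:shape}, upper bound}\label{sec:proof*}

\subsection{Proof outline}

As in \cite{GHZ,SHH}, we cut the design into blocks determined by the fixed spline. Cutting at every one of its knots would cost $kD$, so we cut at only one knot in about $D/2$. Inside a block, the shape constraint leaves fewer than $D$ sign changes in the $D$-th derivative of the difference. This is enough for Proposition \ref{prop:A}, however many free knots fall in the block.

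\subsection{Main proof}

Here $r=1$ and $k_0=D+1$. Fix $\bar\theta\in\Theta^*\equiv\Theta^*(d,k)$ with knot set $\bar T$. By Proposition \ref{prop:reduction}, it suffices to show that $w(\cV(\Theta^*,\bar\theta))\lesssim\psi_n^*(d,k)$. For $k\le D+1$ this follows from Proposition \ref{prop:width}, since $\Theta^*\subset\Theta(d,d-1,k)$ and $\log n\le\log(en/k)+k$.

Let $k>D+1$. Cut $(0,n]$ at the multiples of $\lceil nD/k\rceil$ and at every $\lceil D/2\rceil$-th point of $\bar T$. This gives blocks $(\alpha_a,\beta_a]$, $a\in[1;b]$, with $b\le4k/D$. Each block has length at most $2nD/k$, and its interior contains at most $(D-1)/2$ points of $\bar T$.

Let $v\in\cV(\Theta^*,\bar\theta)$. It is generated by some $f\in\cF(T)$ with $|T|\le2k$, whose coefficients $c_{t,0}$ can be negative only for $t\in\bar T$. Put $T_a\equiv T\cap(\alpha_a,\beta_a)$ and $s_a\equiv|T_a|$. On block $a$, $f$ agrees with a function $F\in\cF(T_a)$ that has the same coefficients at the points of $T_a$. At most $(D-1)/2$ of these coefficients are negative. By \eqref{eq:fD}, $S(F_h^{(D)})\le D-1$ for small $h$. Hence $F$ is $D$-tame on every compact interval, and $S(F_h')\le2D$.

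The restriction of $v$ to block $a$, if non-zero and rescaled to unit norm, therefore belongs to $\cA(\alpha_a,\beta_a,D+s_a)$. By the Cauchy--Schwarz inequality,
\[
W\big(\cV(\Theta^*,\bar\theta)\big)\le\max_{s_1+\dots+s_b\le2k}X_s,\qquad X_s\equiv\Big(\sum_{a=1}^bW\big(\cA(\alpha_a,\beta_a,D+s_a)\big)^2\Big)^{1/2}.
\]
The blocks are disjoint, so each $X_s$ is a $1$-Lipschitz function of $\eps$. By Proposition \ref{prop:A},
\[
\E X_s^2\lesssim\sum_{a=1}^b(D+s_a)\log\Big(e+\frac{\log(2nD/k)}D\Big)\lesssim k\log\Big(e+\frac{\log(en/k)}D\Big).
\]
There are $\binom{2k+b}{b}\le2^{6k}$ choices of $s=(s_1,\dots,s_b)$. Lemma \ref{lem:max} completes the proof. \qed

\appendix

\section{Proof of lower bounds}\label{app:lower}

\subsection{Groundwork}

Put $m\equiv k-1$. The set $T=\{D,2D,\dots,mD\}$ is admissible. Each piece contains at least $D$ design points, so sampling is injective on $\cF(T)$. Thus $\Theta(d,d_0,k)$ contains a linear space of dimension $D+mr$. When $r=1$, the class $\Theta^*(d,k)$ contains balls of this space of arbitrarily large radius. The minimax risk over such a ball tends to the dimension as the radius grows. Hence
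\begin{equation}\label{eq:dim}
\cR\big(\Theta(d,d_0,k)\big)\ge D+mr,\qquad\cR\big(\Theta^*(d,k)\big)\ge D+m .
\end{equation}

The next lemma is the standard lower bound for sparse vectors.

\begin{lemma}\label{lem:fano}
Let $p\ge0$ and $s\ge1$. Let $v_1,\dots,v_p\in\R^n$ have a Gram matrix with eigenvalues in $[1/2,3/2]$. Suppose that for every $\gamma>0$ there is $\bar\theta$ such that $\bar\theta+\gamma\sum_{a\in A}v_a\in\Theta$ for all $A\subset[1;p]$ with $|A|=s$. Then $s\log(e+p/s)\lesssim\cR(\Theta)+s$.
\end{lemma}

\begin{proof}
We may assume that $q\equiv\lfloor p/s\rfloor\ge256$. Form $s$ disjoint groups of $q$ vectors and choose one vector from each group. The choices are words in $[1;q]^s$. A Hamming ball of radius $s/2$ contains at most $2^sq^{s/2}$ words. So there are $K\ge(q/4)^{s/2}\ge q^{s/4}\ge4$ words with pairwise distances above $s/2$. The squared distances between the corresponding signals lie in $[\gamma^2s/2,3\gamma^2s]$.

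Take $\gamma^2=(\log q)/24$. All pairwise Kullback--Leibler divergences are then at most $(\log K)/4$. By Fano's inequality, every test errs with average probability at least $1-\frac14-\frac{\log2}{\log K}\ge\frac14$. Hence $\cR(\Theta)\ge\gamma^2s/32$.
\end{proof}

As in \cite{GHZ,SHH}, we use geometrically spaced knots. The point here is that their ratio need not depend on $d$. For an integer $t\ge8D^3$, let $B_t$ be one of the following functions on $(0,\infty)$:
\begin{itemize}
\item[(I)] $B_t(x)\equiv(1-x/t)^d\,\mathbf 1_{x\le t}$;
\item[(II)] the B-spline of degree $d$ with simple knots $0,D,\dots,dD,t$, in the partition-of-unity normalization. For $d=0$ this is $\mathbf 1_{(0,t]}$.
\end{itemize}
In both cases $0\le B_t\le1$, $B_t$ vanishes beyond $t$, and $\int_0^\infty B_t=t/D$. In case (II), $B_t(x)=(t-x)^d/\prod_{j=1}^d(t-jD)$ on $(dD,t]$; see \cite{dB78} for these facts. Thus in both cases $B_t$ is non-increasing on $(dD,\infty)$ and at least $(1-x/t)^d$ on $(dD,t]$. Moreover, the coefficient of $(x-t)_+^d$ in $(-1)^DB_t$ is positive.

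\begin{lemma}\label{lem:riesz}
Let $t_a\equiv8D^3\,2^{16(a-1)}$ for $a\ge1$. For an integer $\ell\ge1$, let $p(\ell)$ be the number of indices with $t_a\le\ell-D$. Then $\log(e\ell)\lesssim p(\ell)+D$. For either choice of $B_t$, the vectors $(B_{t_a}(i))_{i\in[1;\ell]}$, $a\le p(\ell)$, have after normalization a Gram matrix with eigenvalues in $[1/2,3/2]$.
\end{lemma}

\begin{proof}
The first claim follows from $\ell<t_{p(\ell)+1}+D\le9D^3\,2^{16p(\ell)}$. For the second, monotonicity gives $\sum_{i\ge1}B_t(i)\le dD+t/D\le2t/D$. There are at least $t/(2D)-D^2\ge t/(4D)$ integers $i$ in $(dD,t/(2D)]$, and each has $B_t(i)\ge1-di/t\ge1/2$. So $\sum_iB_t(i)^2\ge t/(16D)$. For $t<t'$, the normalized inner product of the vectors generated by $B_t$ and $B_{t'}$ thus lies in $[0,32\sqrt{t/t'}]$. The off-diagonal row sums of the Gram matrix are at most $64/255<1/2$.
\end{proof}

Apply Lemma \ref{lem:fano} to $\Theta^*(d,k)$ with $s=m$, $\bar\theta=0$ and the normalized vectors generated by $(-1)^DB_{t_a}$, $a\le p(n)$, of type (I). The knot sets involved are admissible. With Lemma \ref{lem:riesz} and \eqref{eq:dim}, we obtain for every $k$ in the range \eqref{eq:range}
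\begin{equation}\label{eq:low1}
d+k\log\Big(e+\frac{\log(en)}k\Big)\lesssim D+m\log\Big(e+\frac{p(n)}m\Big)\lesssim\cR\big(\Theta^*(d,k)\big).
\end{equation}

\subsection{Lower bound in Section \ref{sec:main}}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
For $k\le k_0$, use \eqref{eq:low1} and the inclusion $\Theta^*(d,k)\subset\Theta(d,d_0,k)$.

Let $k\ge k_0+1$. Consider the functions \eqref{eq:trunc} with $P=0$ and $T=\{D,2D,\dots,k_0D\}$. They form a space of dimension $k_0r>D$, and vanishing on $(k_0D,\infty)$ imposes $D$ linear conditions. So some non-zero function in this space vanishes outside $(D,k_0D]$. It is non-zero at some integer, because each piece contains $D$ integers.

Translate this function by $jk_0D$ for $j\in[0;p-1]$, where $p\equiv\lfloor(n-D)/(k_0D)\rfloor\ge1$. The resulting vectors have disjoint supports. Any linear combination of $s\equiv\lfloor m/k_0\rfloor$ of them lies in $\Theta(d,d_0,k)$. We have $s\ge k/(4k_0)$, $p/s\ge n/(4kD)$ and $sD\le mr$. Lemma \ref{lem:fano} and \eqref{eq:dim} give
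\[
kr+\frac k{k_0}\log\frac{en}k\lesssim mr+s\log\Big(e+\frac ps\Big)+s\log(4eD)\lesssim\cR\big(\Theta(d,d_0,k)\big).\qedhere
\]
\end{proof}

\subsection{Lower bound in Section \ref{sec:shape}}

\begin{proof}[Proof of Theorem \ref{thm:shape} (lower bound)]
If $m<4D$, then $k\wedge D\ge k/4$, and \eqref{eq:low1} gives the claim. Suppose that $m\ge4D$, and put
\[
b\equiv\lfloor m/(2D)\rfloor,\qquad s\equiv\lfloor m/2\rfloor,\qquad\ell\equiv\lfloor n/b\rfloor .
\]
Then $\ell\ge(n/k)\vee2D^2$ and $b/s\ge1/(2D)$. Use the functions $(-1)^DB_{t_a}(\cdot-j\ell)$ of type (II), extended by zero to the left, with $a\le p(\ell)$ and $j\in[0;b-1]$. Different values of $j$ give disjoint supports. So the Gram matrix of the $b\,p(\ell)$ normalized vectors has eigenvalues in $[1/2,3/2]$.

A positive combination of $s$ of these functions has $s$ knots of the form $j\ell+t_a$, each with a positive coefficient. Its other knots lie in the fixed set
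\[
T_0\equiv\{j\ell+iD:\ j\in[0;b-1],\ i\in[0;d]\}.
\]
Given $\gamma$, let $\bar\theta$ be generated by a multiple of $\sum_{t\in T_0}(x-t)_+^d$. If the multiple is large enough, all the signals in Lemma \ref{lem:fano} have positive coefficients on $T_0$ as well. The knot at $0$ contributes only a polynomial on $(0,n]$. The remaining knots form an admissible set of size at most $bD+s\le m$. So all these signals belong to $\Theta^*(d,k)$. Since $\log(en/k)\le\log(e\ell)\lesssim p(\ell)+D$, Lemma \ref{lem:fano} and \eqref{eq:dim} give
\[
\psi_n^*(d,k)\lesssim D+s\log\Big(e+\frac{b\,p(\ell)}s\Big)\lesssim\cR\big(\Theta^*(d,k)\big).\qedhere
\]
\end{proof}

\section{Proofs for Section \ref{sec:bern}}\label{app:bern}

\subsection{Proof of Lemma \ref{lem:sup}}

We may take $x=0$ and $\ell=2q$. Let $y_0\equiv0$. For $j\in[1;q]$, choose points $y_j\in[2j-1,2j]$ and $y_{-j}\in[-2j,-2j+1]$ where $|f|\le A$. Then $|i-j|\le|y_i-y_j|\le3|i-j|$ for all $i,j$. For $a\in[-q;0]$, consider the divided difference
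\[
[y_a,\dots,y_{a+q}]f=\sum_{i=a}^{a+q}\frac{f(y_i)}{\prod_{j\in[a;a+q]\setminus\{i\}}(y_i-y_j)}.
\]
The terms with $i\ne0$ have total absolute value at most $2^qA/q!$. The term $i=0$ has absolute value at least $3^{-q}|f(0)|/q!$, and it has the sign of $(-1)^{a+q}f(0)$.

If $|f(0)|>6^qA$, these $q+1$ divided differences therefore alternate strictly in sign. The same is then true for every function close enough to $f$ at the points $y_j$. By tameness, one such function is a $g\in C^q$ with $S(g^{(q)})<q$. This contradicts Lemma \ref{lem:vd}. \qed

\subsection{Proof of Theorem \ref{thm:bern}}

We first prove a local bound whose constant is polynomial in the order. The exponential constant of Lemma \ref{lem:sup} is removed by applying that lemma to a high derivative, and then interpolating as in the Landau--Kolmogorov inequality.

\begin{lemma}\label{lem:local}
Let $q\ge2$ and $g\in C^{2q}([x-\ell,x+\ell])$, with $S(g^{(2q)})<q$. Suppose that every closed subinterval of length $\ell/(1600q^3)$ contains a point where $|g|\le A$. Then $|g'(x)|\le3200\,q^3A/\ell$.
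\end{lemma}

\begin{proof}
Call a point \emph{good} if $|g|\le A$ there. Take any closed subinterval of length $\ell/(4q)$, cut it into $2q+1$ equal parts, and pick a good point in each odd-numbered part. This gives $q+1$ points with gaps at least $\gamma\equiv\ell/(12q^2)$. The divided difference of $g$ at these points is at most $2^qA/(q!\gamma^q)$ in absolute value. By the mean value theorem for divided differences, the subinterval contains a point where $|g^{(q)}|\le(24q^2/\ell)^qA$.

For $|y-x|\le\ell/2$, the function $g^{(q)}$ is $q$-tame on $[y-\ell/2,y+\ell/2]$. Lemma \ref{lem:sup} gives $|g^{(q)}(y)|\le(144q^2/\ell)^qA$.

Let $P$ be the Taylor polynomial of $g$ at $x$ of degree $q-1$, and let $b\equiv\ell/(400q)$. On $[x,x+b]$,
\[
|g-P|\le\frac{b^q}{q!}\Big(\frac{144q^2}{\ell}\Big)^qA\le(0.36\,e)^qA\le A .
\]
Let $B\equiv\max_{[x,x+b]}|P|$. Markov's inequality for polynomials gives $|P'|\le2q^2B/b$ on $[x,x+b]$. Every point of this interval is within $b/(4q^2)=\ell/(1600q^3)$ of a good point of the same interval, and $|P|\le2A$ at such a point. Hence $B\le2A+B/2$, so $B\le4A$. Finally, $|g'(x)|=|P'(x)|\le8q^2A/b$.
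\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bern}]
Let $Q$ be the largest power of two with $2Q\le J$, so that $Q\ge2$ and $Q>J/4$. Below, $q$ ranges over $2,4,8,\dots,Q$.

Choose at most $N$ points that cut $I$ into intervals on each of which $g^{(2q)}$ is non-negative or non-positive. Let the multiset $Z_q$ consist of these points and $q$ copies of each endpoint of $I$. Then $|Z_q|\le3N$. Let $\rho_q(x)$ be the distance from $x$ to its $q$-th nearest point in $Z_q$. This function is $1$-Lipschitz and at most $\dist(x,\partial I)$. Define
\[
\rho\equiv\max_q\,(2/q)^5\rho_q,\qquad\Omega\equiv\{\rho_Q\le2\rho\},\qquad Z\equiv Z_Q .
\]
Then $\rho$ is also $1$-Lipschitz and at most $\dist(\cdot,\partial I)$.

\medskip\noindent\textbf{(Part (i)).}
Suppose that $\rho_q(x)\ge3200q^3h$, and put $\ell\equiv\rho_q(x)/2$. The interval $[x-\ell,x+\ell]$ lies in $I^\circ$ and contains fewer than $q$ points of $Z_q$. So $g^{(2q)}$ has fewer than $q$ sign changes on it. A closed subinterval of length $\gamma\equiv\ell/(1600q^3)\ge h$ contains at least $\gamma/(2h)$ points of $h\Z$. Lemma \ref{lem:local} therefore applies with
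\[
A^2=\frac{2h}{\gamma}\sum_{y\in h\Z,\ |y-x|\le\ell}g(y)^2,
\]
and gives
\[
\rho_q(x)^2g'(x)^2\lesssim\frac{q^9h}{\rho_q(x)}\sum_{y\in h\Z\cap I^\circ}g(y)^2\,\mathbf 1_{|y-x|\le\rho_q(x)/2}.
\]
If $|y-x|\le\rho_q(x)/2$, the Lipschitz property gives $\rho_q(x)\ge\frac23\rho_q(y)$ and $|x-y|\le\rho_q(y)$. Hence $\int_I\rho_q(x)^{-1}\mathbf 1_{|y-x|\le\rho_q(x)/2}\dd x\le3$ for each $y$, and
\[
\int_{\{\rho_q\ge3200q^3h\}}\rho_q^2(g')^2\lesssim q^9h\sum_{y\in h\Z\cap I^\circ}g(y)^2 .
\]
If $\rho(x)\ge C_0h$ and $q$ attains the maximum defining $\rho(x)$, then $\rho_q(x)\ge C_0q^5h/32\ge3200q^3h$. Multiplying the last display by $(2/q)^{10}$ and summing over the dyadic values of $q$ proves the first inequality in (i). Letting $h\downarrow0$ proves the second.

\medskip\noindent\textbf{(Part (ii)).}
The statement about $x\in\Omega$ follows from the definitions. To bound the integral, put $a_q\equiv2-2/q$. Let $x\notin\Omega$. Then $\rho(x)>0$, $\rho_2(x)\le a_2\rho(x)$ and $\rho_Q(x)>a_Q\rho(x)$. So for some $q<Q$, the point $x$ belongs to
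\[
\Omega_q\equiv\{\rho_q\le a_q\rho,\ \ \rho_{2q}>a_{2q}\rho\}.
\]
For $x\in\Omega_q$, at least $q$ points $z\in Z_q$ satisfy $|x-z|\le\rho_q(x)$. For each of them,
\[
|x-z|\le2\rho(x),\qquad|x-z|\le\frac{a_q}{a_{2q}}\rho_{2q}(x)\le\Big(1-\frac1{2q}\Big)\rho_{2q}(x).
\]
By the Lipschitz property, $R_z\equiv\rho_{2q}(z)$ lies between $\rho_{2q}(x)/(2q)$ and $2\rho_{2q}(x)$. Since $\rho\ge q^{-5}\rho_{2q}$, we conclude that
\[
R_z>0,\qquad|x-z|\le2qR_z,\qquad\rho(x)\ge\tfrac12\big(|x-z|\vee q^{-5}R_z\big).
\]
The number $R_z$ does not depend on $x$. Therefore
\[
\int_{\Omega_q}\frac{\dd x}{\rho(x)}\le\frac1q\sum_{z\in Z_q,\ R_z>0}\int_{|x-z|\le2qR_z}\frac{2\dd x}{|x-z|\vee q^{-5}R_z}\le\frac{12N}q\big(1+\log(2q^6)\big).
\]
The sum over dyadic $q$ is $O(N)$.

\medskip\noindent\textbf{(Part (iii)).}
By (ii), only the integral over $\Omega$ remains. Each point of $\{x\in\Omega:\rho(x)\le t\}$ lies in at least $J/4$ of the intervals $[z-2t,z+2t]$, $z\in Z$. So this set has measure at most $Kt$, where $K\equiv48N/J$. Hence
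\[
\int_\Omega\frac{\dd x}{\rho(x)\vee1}\le\int_0^1\Big(|I|\wedge\frac Ks\Big)\dd s\le2K\log\Big(e+\frac{|I|}K\Big)\le2K\log J+2K\log\Big(e+\frac{|I|}N\Big).
\]
Since $K\log J\le48N$, this proves (iii).
\end{proof}

\subsection{Proof of Lemma \ref{lem:tree}}

We use adaptive bisection in the manner of Birman and Solomjak \cite{BS}, together with the counting of trees familiar from dyadic CART \cite{Don}.

Let $\theta\in\cK_n(M)$, with $g$ and $\rho$ as in \eqref{eq:K}, and put $b_i\equiv\rho(i)\vee1$. Since $\rho\vee1\le2b_i$ on $[i-1,i]$, we have $\sum_i1/b_i\le2M$. If $b_i\ge C_0+1$, then $\rho\ge C_0\vee(b_i/2)$ on $[i,i+1]$, and so $b_i^2(\theta_{i+1}-\theta_i)^2\le4\int_i^{i+1}\rho^2(g')^2$. Otherwise $b_i^2(\theta_{i+1}-\theta_i)^2\lesssim\theta_i^2+\theta_{i+1}^2$. Thus
\begin{equation}\label{eq:disc}
\sum_{i=1}^{n-1}b_i^2(\theta_{i+1}-\theta_i)^2\lesssim1 .
\end{equation}

Fix an integer $j\ge0$. Starting from $[1;n]$, split a block $B$ into its first $\lfloor|B|/2\rfloor$ points and the rest whenever $|B|>1$ and $|B|>2^{-j}\min_{i\in B}b_i$. Let $\Pi_j$ be the orthogonal projection onto the vectors that are constant on each final block. The ranges of these projections increase with $j$.

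A final block $B\ne[1;n]$ has a parent of size at most $3|B|$ that was split. By the Lipschitz property, $b_i\le6\cdot2^j|B|$ on $B$, so $\sum_{i\in B}1/b_i\ge2^{-j}/6$. There are therefore at most $K_j\equiv12\cdot2^jM$ final blocks. On each of them,
\[
\sum_{i\in B}(\theta-\Pi_j\theta)_i^2\le|B|^2\sum_{i,i+1\in B}(\theta_{i+1}-\theta_i)^2\le4^{-j}\sum_{i,i+1\in B}b_i^2(\theta_{i+1}-\theta_i)^2 .
\]
By \eqref{eq:disc}, $\|\theta-\Pi_j\theta\|\lesssim2^{-j}$. With $\Pi_{-1}\equiv0$ we can write $\theta=\sum_{j\ge0}(\Pi_j-\Pi_{j-1})\theta$. The $j$-th term has norm $O(2^{-j})$ and lies in the range of $\Pi_j$.

Let $X_j$ be the maximum of $\|\Pi\eps\|$ over the projections $\Pi$ of all bisection partitions with at most $K_j$ blocks. Such partitions correspond to binary trees with at most $K_j$ leaves, so there are at most $4^{K_j}$ of them. Lemma \ref{lem:max} gives $\E X_j^2\lesssim K_j$. We have shown that $W(\cK_n(M))\lesssim\sum_j2^{-j}X_j$. By Minkowski's inequality,
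\[
w(\cK_n(M))^{1/2}\lesssim\sum_{j\ge0}2^{-j}(2^jM)^{1/2}\lesssim M^{1/2}.
\]
This proves the lemma. \qed

\section{Auxiliary lemmas}

Both lemmas in this section are classical.

\begin{lemma}\label{lem:max}
Let $X_1,\dots,X_p$ be non-negative $1$-Lipschitz functions of a standard Gaussian vector. Then $\E\max_aX_a^2\le2\max_a\E X_a^2+C\log(2p)$.
\end{lemma}

\begin{proof}
The Gaussian concentration inequality \cite[Theorem 5.6]{BLM} states that
\begin{equation}\label{eq:conc}
\mathbb P(X_a\ge\E X_a+t)\le e^{-t^2/2},\qquad t\ge0 .
\end{equation}
By a union bound, $\E\max_a(X_a-\E X_a)_+^2\le\int_0^\infty(1\wedge pe^{-y/2})\dd y=2\log p+2$. The claim follows from $X_a^2\le2(\E X_a)^2+2(X_a-\E X_a)_+^2$.
\end{proof}

\begin{lemma}\label{lem:vd}
Let $1\le q\le p$, let $g\in C^q(I)$, and let $y_0<\dots<y_p$ be points of $I$. The sequence of divided differences $[y_a,\dots,y_{a+q}]g$, $a\in[0;p-q]$, has at most $S(g^{(q)};I)$ sign changes, zeros being ignored.
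\end{lemma}

\begin{proof}
Let $M_a$ be the B-spline with knots $y_a,\dots,y_{a+q}$, normalized to have integral one. We use three known facts. First, $[y_a,\dots,y_{a+q}]g=\int M_a\,g^{(q)}/q!$; see \cite{dB78}. Second, for any $x_1<\dots<x_s$, all minors of the matrix $(M_a(x_j))_{a,j}$ are non-negative \cite{Kar,dB76}. Third, multiplying a vector by a matrix with non-negative minors does not increase its number of sign changes \cite[Chapter 5]{Kar}.

By the last two facts, the Riemann sums for the integrals $\int M_ag^{(q)}$ on a common grid form a sequence with at most $S(g^{(q)};I)$ sign changes. Strict sign changes persist under small perturbations, so the same bound holds for the limit.
\end{proof}

\begin{thebibliography}{GLCS20}

\bibitem[BLM13]{BLM}
S.~Boucheron, G.~Lugosi and P.~Massart.
\emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[BM01]{BM}
L.~Birg\'e and P.~Massart.
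Gaussian model selection. \emph{J. Eur. Math. Soc.} 3, 2001.

\bibitem[BS67]{BS}
M.~Sh. Birman and M.~Z. Solomjak.
Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Mat. Sb.} 73, 1967.

\bibitem[dB76]{dB76}
C.~de~Boor.
Total positivity of the spline collocation matrix. \emph{Indiana Univ. Math. J.} 25, 541--551, 1976.

\bibitem[dB78]{dB78}
C.~de~Boor.
\emph{A Practical Guide to Splines}. Springer, 1978.

\bibitem[DE56]{DE}
D.~A. Darling and P.~Erd\H{o}s.
A limit theorem for the maximum of normalized sums of independent random variables. \emph{Duke Math. J.} 23, 1956.

\bibitem[Don97]{Don}
D.~L. Donoho.
CART and best-ortho-basis: a connection. \emph{Ann. Statist.} 25, 1997.

\bibitem[GHZ20]{GHZ}
C.~Gao, F.~Han and C.-H. Zhang.
On estimation of isotonic piecewise constant signals. \emph{Ann. Statist.} 48, 2020. arXiv:1705.06386.

\bibitem[GLCS20]{GLCS}
A.~Guntuboyina, D.~Lieu, S.~Chatterjee and B.~Sen.
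Adaptive risk bounds in univariate total variation denoising and trend filtering. \emph{Ann. Statist.} 48, 2020. arXiv:1702.05113.

\bibitem[Kar68]{Kar}
S.~Karlin.
\emph{Total Positivity, Vol.~I}. Stanford University Press, 1968.

\bibitem[PW42]{PW}
G.~P\'olya and N.~Wiener.
On the oscillation of the derivatives of a periodic function. \emph{Trans. Amer. Math. Soc.} 52, 1942.

\bibitem[Sch43]{Sch}
A.~C. Schaeffer.
On the oscillation of differential transforms. III. Oscillations of the derivative of a function. \emph{Trans. Amer. Math. Soc.} 54, 1943.

\bibitem[SHH20]{SHH}
Y.~Shen, Q.~Han and F.~Han.
On a phase transition in general order spline regression. arXiv:2004.10922, 2020.

\bibitem[VFLR20]{VFLR}
N.~Verzelen, M.~Fromont, M.~Lerasle and P.~Reynaud-Bouret.
Optimal change-point detection and localization. arXiv:2010.11470, 2020.

\bibitem[YCX20]{YCX}
Y.~Yu, S.~Chatterjee and H.~Xu.
Localising change points in piecewise polynomials of general degrees. arXiv:2007.09910, 2020.

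\end{thebibliography}

\end{document}
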